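# Provably Efficient Reinforcement Learning with Optimal Per-State Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a reinforcement learning algorithm must change the action it prescribes at a single state. For $H$-step episodic MDPs with $A$ actions, adversarial initial states and $K$ episodes, we show that the best bound that is independent of the number of states is $\Theta(AH\log\log K)$ for deterministic policies. The upper bound comes from a switching rule that works on top of nested confidence intervals. It attains near-minimax regret in tabular MDPs, and it extends to linear MDPs and to Bellman-complete classes of bounded eluder dimension, with a switching cost that does not involve the dimension. With stochastic policies, the same regret is attained with $O(AH\log(HA))$ changes per state, however large $K$ is. For deterministic policies we also determine the trade-off: with $B\ge 8AH$ changes per state, the optimal regret exponent is $\frac12+\exp(-\Theta(B/(AH)))$.

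## 1 Introduction

This paper studies reinforcement learning (RL) when every change to the deployed policy is paid for at the states where it is made. A revised clinical guideline disrupts the patients whose treatment it changes, and a retrained recommender disrupts the users whose recommendations it changes. In such applications one would like to promise each state that its action will be revised only a few times.

Bai, Xie, Jiang and Wang [1] formalized this concern as the *local switching cost*, the total number of action changes over all steps and states. In a setting that allows adversarial initial states, they proved an upper bound of $O(H^3SA\log K)$ and a lower bound of $\Omega(HSA)$, where $S$ is the number of states. They suggested that the $\log K$ factor can be reduced, as it can in bandits, and left the dependence on $H$ open. Because the total grows with $S$, later work on function approximation counted global policy changes instead [8].

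The analysis in [1] in fact bounds the changes at *each* state, by $O(H^2A\log K)$. This guarantee does not mention $S$, so it makes sense for any state space. We show that such guarantees survive function approximation, and we find the best one.

Our contributions are the following.

- We give a rule that turns nested confidence intervals for $Q^\star$ into deterministic policies in which every state changes its action $O(AH\log\log K)$ times (Section 4). Its regret bound is within a constant factor of the usual Cauchy–Schwarz bound for the fully adaptive optimistic algorithm.
- We show that stochastic policies remove the dependence on $K$. The same regret bound holds with $O(AH\log(HA))$ changes per state (Section 4.3).
- We apply both rules to tabular MDPs, linear MDPs and general function classes (Section 5). The regret is $\widetilde O(\sqrt{H^3SAK})$ in the tabular case for large $K$, and the switching bounds are the same in all three cases.
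- We prove a matching $\Omega(AH\log\log K)$ lower bound for deterministic policies (Section 7). Thus the worst state of an MDP needs a factor of order $H$ more changes than an $A$-armed bandit does.

### 1.1 Prior work

**Low switching cost in tabular RL.** Zhang, Zhou and Ji [2] improved the bound of [1] to $O(HA\log K)$ per state with near-minimax regret, and recent work [3] matches their local switching cost. Doubly logarithmic bounds are known for a *fixed* initial distribution. Qiao et al. [4] use $O(HSA\log\log K)$ deterministic policies, and Zhang et al. [5] use $O(H+\log\log K)$ stochastic ones. Both eliminate policies using an exploration design built for that distribution.

**Function approximation.** Global switching costs of order $dH\log K$, up to logarithmic factors, are known for linear MDPs and more general classes of dimension $d$ [8, 9, 10]. A tabular corollary in [8] states a local cost of $O(HSA\log K)$ at a larger regret. With adversarial contexts, even linear bandits need $\Omega(d\log K/\log(d\log K))$ global switches [11]. Our results show that each individual state can be spared almost all of them.

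**Techniques.** Our rule follows UCB2 [12] in choosing an optimistic action and holding it. Doubly logarithmic schedules for bandits go back to [6], and the trade-off between regret and switches in bandits is given in [7]. Our stochastic rule begins with action elimination [13]. The estimators in Section 5 adapt known constructions [14–19]. The lower bound borrows the idea of locking sequences from inductive inference [20], with a reservoir of untouched elements as in Mathias forcing.

## 2 Problem setup

An MDP has horizon $H$, a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h(x,a)\in[0,1]$. A policy $\pi$ assigns a distribution $\pi^h(x)$ on $\mathcal A$ to each step and state. It is *deterministic* if all these distributions are point masses. We write $V_h^\pi$ for its value function, and $V_h^\star,Q_h^\star$ for the optimal value functions.

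**Regret.** The learner knows the number of episodes $K\ge16$. Before episode $k$ it deploys a policy $\pi_k$. An adversary who sees $\pi_k$ and the past episodes then picks the initial state $x_1^k$, and the learner observes the resulting states $x_h^k$, actions $a_h^k$ and rewards. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big].$$

**Notation.** For a function $f$ on $\mathcal S\times\mathcal A$, let $f(x)=\max_af(x,a)$ and $\mathcal T_hf(x,a)=r_h(x,a)+\mathbb E_{x'\sim\mathbb P_h(\cdot|x,a)}f(x')$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

### 2.1 Measuring adaptivity state by state

**Definition 1.** The *per-state switching cost* of a run is

$$N_{\max}=\sup_{(h,x)\in[H]\times\mathcal S}\ \sum_{k=1}^{K-1}\mathbf 1\{\pi_k^h(x)\ne\pi_{k+1}^h(x)\}.$$

A change counts whether or not the state is ever visited. If a change at $(h,x)$ costs $\mu(h,x)$, the total cost is at most $N_{\max}\sum_{h,x}\mu(h,x)$, for all $\mu$ simultaneously. In particular, the local switching cost of [1] is at most $HS\cdot N_{\max}$.

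## 3 A warm-up with multi-armed bandits

We first give the intuition in a bandit. Measure the width of each arm's confidence interval in units of the target accuracy $\varepsilon\approx\sqrt{A/K}$, and add 2 to obtain a number $w$. Select the arm with the largest upper bound. If its width is $w_0$ at that moment, hold it until its width falls below $w_0^{3/4}$.

Each completed holding period shrinks $\ln w$ by a constant factor, so an arm is selected $O(\log\log K)$ times. A pull made at width $w$ has regret at most $\varepsilon w_0\le\varepsilon w^{4/3}$. The usual analysis of confidence intervals bounds the average of $w^2$ over all pulls by $\widetilde O(1)$, so the regret is $\widetilde O(K\varepsilon)$.

The rule exploits some slack: optimism needs only the first moment of the widths, while the standard analysis controls the second. The rule also never counts visits, so it applies when intervals shrink because of data collected elsewhere. In an MDP we divide this slack among the $H$ steps.

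## 4 Optimism with width-triggered switching

### 4.1 Algorithm description

**Interval estimators.** An *interval estimator* computes, from the first $k-1$ episodes, functions $L_h^k,U_h^k$ on $\mathcal S\times\mathcal A$. We require that on every run

$$0\le L_h^k\le L_h^{k+1}\le U_h^{k+1}\le U_h^k\le H,\qquad L_{H+1}^k=U_{H+1}^k=0.$$

Its Bellman residuals, which the learner need not know, are

$$b_h^k=\max\{U_h^k-\mathcal T_hU_{h+1}^k,\ \mathcal T_hL_{h+1}^k-L_h^k,\ 0\},\qquad R_k=\sum_{h=1}^Hb_h^k(x_h^k,a_h^k).$$

**Definition 2.** The estimator is *$\delta$-accurate* for a given learner and environment if there are events $E_k$, determined by the first $k-1$ episodes, such that $\Pr(E_k)\ge1-1/K$, $U_1^k\ge Q_1^\star$ on $E_k$, and

$$\frac1K\sum_{k=1}^K\mathbb E\big[\mathbf 1_{E_k}R_k^{4/3}\big]\le\delta^{4/3}.$$

For the learner that is always greedy with respect to $U^k$, this gives the standard regret bound $K\delta+H$.

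**The switching rule.** Given $\delta>0$ and $\lambda\ge2$, set $\varepsilon=2\delta/\lambda$ and $\rho=(4/3)^{1/H}$. Omitting the indices $h$ and $k$, define

$$w(x,a)=\lambda+\frac{U(x,a)-L(x,a)}\varepsilon,\quad v(x)=\lambda+\frac{U(x)-L(x)}\varepsilon,\quad g(x,a)=\frac{U(x)-U(x,a)}\varepsilon.$$

These are the width of an action, the width of a state, and the optimistic gap. An action is *greedy* if $g(x,a)=0$. Ties are broken in a fixed order.

> **Algorithm 1 (deterministic policies).** Input: an interval estimator, $\delta$ and $\lambda$.
>
> In episode 1, deploy a greedy action at every $(h,x)$. In each later episode, at every $(h,x)$, keep the previous action $a$ if
> $$w(x,a)+g(x,a)\le w(x,a)^\rho,\tag{1}$$
> and otherwise deploy a greedy action.

The action at a state depends only on the past intervals at that state. It can therefore be computed on demand, without enumerating $\mathcal S$.

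### 4.2 Regret and switching cost guarantee

**Theorem 1 (Deterministic policies).** On every run, Algorithm 1 satisfies

$$N_{\max}\le4AH\ln\Big(1+\frac{\ln(1+H/\delta)}{\ln\lambda}\Big).$$

If the estimator is $\delta$-accurate, then $\mathbb E[\mathrm{Regret}(K)]\le6\lambda^{1/3}K\delta+H$.

Suppose $\delta\ge H/K$. Taking $\lambda=2$ gives regret $O(K\delta)$ with $N_{\max}=O(AH\log\log K)$. Taking $\lambda=K^{3\gamma}\ge2$ multiplies the regret bound by at most $K^\gamma$ and gives

$$N_{\max}\le4AH\ln(1+1/\gamma).\tag{2}$$

### 4.3 Stochastic policies

Call an action $a$ *plausible* at $x$ if $U(x,a)\ge L(x)$. Greedy actions are plausible, and the plausible set can only shrink over time.

> **Algorithm 2 (stochastic policies).** Input: an interval estimator and $\delta$. Set $\lambda=2$ and $\Lambda=(A+1)^{1/(\rho-1)}$.
>
> At every $(h,x)$, deploy the uniform distribution on the plausible actions as long as $v(x)>\Lambda$. In the first episode with $v(x)\le\Lambda$, deploy a greedy action, and follow Algorithm 1 at that state afterwards.

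**Theorem 2 (A switching cost independent of $K$).** On every run, Algorithm 2 satisfies

$$N_{\max}\le3A+4AH\ln\big(4H\log_2(A+1)\big).$$

If the estimator is $\delta$-accurate, then $\mathbb E[\mathrm{Regret}(K)]\le8K\delta+H$.

Uniform play over plausible actions is not enough by itself, because it may reach an informative state with probability exponentially small in $H$. Algorithm 2 uses it only while the widths are large enough to absorb that loss.

## 5 Application: tabular MDPs and function approximation

A *linear MDP* [17] has known features $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|\le1$. We use only the property that for every $V:\mathcal S\to[0,H]$, $r_h+\mathbb P_hV=\phi^\top\theta$ for some $\theta$ with $\|\theta\|\le2H\sqrt d$.

Classes $\mathcal F_1,\dots,\mathcal F_H$ of functions $\mathcal S\times\mathcal A\to[0,H]$, with $\mathcal F_{H+1}=\{0\}$, are *Bellman complete* if $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. A point $z$ is *$t$-independent* of $z_1,\dots,z_m$ if some $f,f'\in\mathcal F_h$ satisfy $\sum_i(f-f')^2(z_i)\le t^2$ and $|f-f'|(z)>t$. The *eluder dimension* [18] is the greatest length, over $h$ and $t\ge1/K$, of a sequence in which each point is $t$-independent of its predecessors. Let $\mathcal N$ bound the sup-norm covering numbers of the $\mathcal F_h$ at scale $1/K$.

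**Theorem 3.** In each setting below there are an estimator and a value $\delta\ge H/K$ for which Algorithm 1 with $\lambda=2$, and Algorithm 2, have the stated expected regret.

(a) Tabular MDPs with $S$ states: $O\big(\sqrt{H^3SAK}\log(HSAK)\big)$, provided $K\ge(HSA)^c$ for an absolute constant $c$.

(b) Linear MDPs: $\widetilde O(\sqrt{d^4H^5K})$, with only $O(dH\log K)$ global policy changes.

(c) Bellman-complete classes of eluder dimension at most $d$, where $d\ge1$: $O\big(H^2\sqrt{dK\log(HK\mathcal N)\log(HK)}\big)$.

In all three settings, $N_{\max}$ is $O(AH\log\log K)$ for Algorithm 1 and $O(AH\log(HA))$ for Algorithm 2. In (a) and (b) the algorithms run in polynomial time.

**Comparison with existing algorithms.** The rate in (a) is minimax up to the logarithm. Its local switching cost is $O(H^2SA\log\log K)$ with deterministic policies, which confirms the suggestion of [1] for adversarial initial states. With stochastic policies the local cost is $O(H^2SA\log(HA))$. The rate in (c) matches that of the fully adaptive GOLF algorithm [19] on these classes, up to logarithmic factors. Like GOLF, it need not be computationally efficient. Theorem 3 is proved in Appendix B.

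## 6 Proof overview of Theorems 1 and 2

The switching bounds follow as in Section 3. When test (1) fails, the logarithm of the current action's width has shrunk by a factor $\rho$ since the action was selected.

The regret bound is less immediate. The error propagation argument of [1] allows each step to inflate the error by a factor $1+O(1/H)$. Our rule allows a factor $w^{\rho-1}$, which can be a power of $K$. We therefore propagate a *moment* of the width whose order grows with the step.

(i) At step $h$ we use the convex potential $\Phi_h(t)=t^{\rho^{h-1}}-t$. Test (1) ensures that passing from $\Phi_h$ to $\Phi_{h+1}$ pays for the optimistic gap of the deployed action.

(ii) Jensen's inequality carries the potential through a transition at no cost.

After $H$ steps the order has reached $4/3$, which is the moment controlled in Definition 2. The full proof is in Appendix A.

## 7 Lower bound on switching cost

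**Theorem 4.** There is an absolute constant $c$ with the following property. For all integers $H\ge3$, $A\ge2$ and $B\ge1$, there are $S$ and $\gamma$ with

$$\ln S\le(ABH)^{cH},\qquad\gamma\ge\exp\Big(-c-\frac{cB}{AH}\Big),$$

such that the following holds for every $K\ge S^{2/\gamma}$. If a possibly randomized algorithm deploys deterministic policies and always has $N_{\max}\le B$, then for some MDP with $S$ states and some adversary,

$$\mathbb E[\mathrm{Regret}(K)]\ge K^{1/2+\gamma}/S^8.$$

**Corollary 5.** Fix $H\ge3$ and $A\ge2$, and consider deterministic policies.

(a) Suppose that for every $S$ and $K$, some algorithm has regret at most $\mathrm{poly}(H,S,A,\log K)\sqrt K$ and $N_{\max}\le B(K)$. Then $B(K)=\Omega(AH\log\log K)$ for all large $K$, with an absolute implied constant.

(b) Let $\gamma^\star$ be the infimum of those $\gamma$ for which regret $O_{H,S,A}(K^{1/2+\gamma})$ is attainable for every $S$ with $N_{\max}\le B$. If $B\ge8AH$, then $\gamma^\star=\exp(-\Theta(B/(AH)))$.

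For bandits the excess exponent is $\exp(-\Theta(B/A))$ [7]. The extra factor $H$ arises because different initial states reach a given state with very different probabilities, and so need it to react at different levels of uncertainty. A state with a small budget must ignore most of these levels. The adversary can arrange for the resulting errors to add up along a trajectory. The proofs are in Appendix C.

## 8 Conclusion

We have shown that $\Theta(AH\log\log K)$ is the optimal size-independent per-state switching cost for deterministic policies, and that it is attainable under general function approximation. With stochastic policies, a number of changes depending only on $H$ and $A$ suffices.

Several questions remain. (1) Our lower bound uses a very large state space, so it does not exclude bounds that replace $H$ by a slowly growing function of $S$. (2) It concerns the worst state, so it does not show that the *total* local cost must be of order $H^2SA\log\log K$. (3) We do not know the optimal dependence on $H$ for stochastic policies.

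## A Proof of Theorems 1 and 2

### A.1 Notation

For a random sequence $X=(X_k)$, define the seminorm

$$\|X\|_p=\Big(\frac1K\sum_k\mathbb E[\mathbf 1_{E_k}|X_k|^p]\Big)^{1/p}.$$

A *tenure* of an action at $(h,x)$ begins when the action is selected as greedy and ends when test (1) fails. Note that $\rho-1\ge\ln\rho\ge1/(4H)$.

### A.2 Propagation of error

**Lemma 6.** For either algorithm, fix an episode, its past and its initial state, and omit the index $k$. Then $U_1(x_1)-V_1^\pi(x_1)$ and each $\mathbb E[U_h(x_h)-L_h(x_h)]$ are at most

$$\varepsilon\,\mathbb E\big[(\lambda+2R/\varepsilon)^{4/3}\big],$$

where expectations are over the trajectory.

*Proof.* Let $v_h,w_h,g_h,b_h$ be the values along the trajectory, with $v_{H+1}=\lambda$. Put $c_h=2b_h/\varepsilon$ and $Z_h=\sum_{i<h}c_i$. From $L(x)\ge L(x,a)$ and the definition of $b_h$,

$$v_h\le w_h+g_h,\qquad w_h\le c_h+\mathbb E[v_{h+1}\mid x_h,a_h].\tag{3}$$

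Let $p_h=\rho^{h-1}$ and $\Phi_h(t)=t^{p_h}-t$. On $[1,\infty)$ this function is nonnegative, nondecreasing and convex. We claim that, given the trajectory up to $x_h$,

$$\Phi_h(v_h+Z_h)+\mathbb E_{a_h}g_h\le\mathbb E_{a_h}\Phi_{h+1}(w_h+Z_h).\tag{4}$$

Suppose first that the state follows Algorithm 1. Its action satisfies (1), because it was either kept or is greedy. Hence $w_h+g_h+Z_h\le w_h^\rho+Z_h\le(w_h+Z_h)^\rho$. By (3),

$$\Phi_h(v_h+Z_h)+g_h\le(w_h+g_h+Z_h)^{p_h}-(w_h+Z_h)\le\Phi_{h+1}(w_h+Z_h).$$

Suppose instead that the state is in the uniform phase of Algorithm 2, and let $t=v_h+Z_h>\Lambda$. Plausible actions have $g_h\le v_h\le t$, so the left side of (4) is at most $t^{p_h}$. With probability at least $1/A$ the action is greedy, and then $w_h\ge v_h$. So the right side is at least

$$\frac{t^{p_{h+1}}-t}A\ge\frac{\Lambda^{\rho-1}t^{p_h}-t^{p_h}}A=t^{p_h}.$$

This proves (4).

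By (3) and Jensen's inequality, $\mathbb E\,\Phi_{h+1}(w_h+Z_h)\le\mathbb E\,\Phi_{h+1}(v_{h+1}+Z_{h+1})$. We sum (4) over $h$, using $\Phi_1=0$ and $p_{H+1}=4/3$, to get

$$\lambda+\mathbb E\sum_h(g_h+c_h)\le\mathbb E\big[(\lambda+Z_{H+1})^{4/3}\big].\tag{5}$$

Here $Z_{H+1}=2R/\varepsilon$. Iterating (3) bounds each $\mathbb Ev_h$ by the left side of (5), which proves the claim about widths. Iterating

$$U_h(x_h)\le\varepsilon g_h+b_h+r_h+\mathbb E[U_{h+1}(x_{h+1})\mid x_h,a_h]$$

gives $U_1(x_1)-V_1^\pi(x_1)\le\varepsilon\,\mathbb E\sum_h(g_h+c_h)$, which proves the other claim. ∎

### A.3 Proof of the theorems

**Part I: Regret bound.** Episodes in which $E_k$ fails contribute at most $H$ in total expectation. On $E_k$ we have $V_1^\star\le U_1^k$. Lemma 6 and Minkowski's inequality therefore give

$$\mathbb E[\mathrm{Regret}(K)]\le H+K\varepsilon(\lambda+2\delta/\varepsilon)^{4/3}=H+2^{7/3}\lambda^{1/3}K\delta.$$

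This implies both regret bounds.

**Part II: Switching cost of Algorithm 1.** Fix $(h,x,a)$. By nestedness, both $w$ and $w+g=\lambda+(U(x)-L(x,a))/\varepsilon$ are nonincreasing in time. If a tenure starts at width $w_0$, then $w+g=w_0$ at its start. So at its end $w^\rho<w+g\le w_0$, and $\ln w$ has been divided by more than $\rho$.

Since $\lambda\le w\le\lambda(1+H/\delta)$, at most $4H\ln\big(1+\ln(1+H/\delta)/\ln\lambda\big)$ tenures of $a$ end. Every switch ends a tenure, so summing over $a$ gives the bound.

**Part III: Switching cost of Algorithm 2.** The uniform phase, including the exit from it, makes at most $A$ changes. Afterwards $v\le\Lambda$ forever.

At most one tenure of $a$ ends with $a$ implausible, since $a$ is then never greedy again. If $a$ is plausible and $w\ge\Lambda$, then $g\le v\le w$, so $w+g\le2w\le w^\rho$ and the tenure continues. Hence every other tenure ends with $w<\Lambda$. After the first of these, all tenures of $a$ also start with $w<\Lambda$.

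By the argument of Part II, at most $2+4H\ln(\log_2\Lambda)$ tenures of $a$ end. Finally, $\log_2\Lambda\le4H\log_2(A+1)$. ∎

## B Proof of Theorem 3

It suffices to construct accurate estimators. In parts (a) and (b) we start from the intervals $[0,H]$ and update backwards in $h$. Given candidates $\bar U$ and $\bar L$, let $U^k$ be the projection of $\bar U$ onto $[L^{k-1},U^{k-1}]$, and let $L^k$ be the projection of $\bar L$ onto $[L^{k-1},U^k]$. The intervals are then always nested. If $Q^\star$ lies in both the old interval and $[\bar L,\bar U]$, then

$$\bar L\le L^k\le Q^\star\le U^k\le\bar U.\tag{6}$$

### B.1 Tabular MDPs

The estimator is a variant of those in [14, 15]. Let $\ell=\ln(4HS^2AK^2)$. For a triple $(h,x,a)$ with $n$ earlier visits, put $t=\sqrt{\ell/\max\{n,1\}}$. Unvisited triples keep the interval $[0,H]$.

For a visited triple, let $P$ and $\hat P$ be the true and empirical transition laws. Write $\|f\|_P=(Pf^2)^{1/2}$, and $\sigma_P(f)$ for the standard deviation. Let $U,L,V^\star$ denote the state functions at step $h+1$, and let $W=U-L$. The candidates are $r_h+\hat PU+\Gamma$ and $r_h+\hat PL-\Gamma$, where

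$$\Gamma=2t\big(\sigma_{\hat P}(U)+\|W\|_{\hat P}\big)+5HSt^2.$$

**Concentration.** Let $E_k$ be the event that, at all updates through episode $k$, every visited triple and every state $y$ satisfy

$$|(\hat P-P)V^\star|\le\sqrt2\,\sigma_P(V^\star)t+Ht^2,\qquad|\hat P(y)-P(y)|\le\sqrt{2P(y)}\,t+t^2.$$

Bernstein's inequality and a union bound give $\Pr(E_k)\ge1-1/K$. The second condition implies $|\hat P(y)^{1/2}-P(y)^{1/2}|\le2t$. Hence, for every $f$ with $|f|\le H$,

$$\big|\|f\|_{\hat P}-\|f\|_P\big|\le2H\sqrt S\,t,\qquad|(\hat P-P)f|\le4\sqrt S\,t\|f\|_P+4HSt^2.\tag{7}$$

When $0\le f\le H$, the first bound also holds for standard deviations, because $\sigma_P(f)=\min_{m\in[0,H]}\|f-m\|_P$.

If $L\le V^\star\le U$, then $\sigma_P(V^\star)\le\sigma_{\hat P}(U)+\|W\|_{\hat P}+2H\sqrt S\,t$, and so $|(\hat P-P)V^\star|\le\Gamma$. By induction, (6) holds on $E_k$. Also, (7) gives $\Gamma\le2t(\sigma_P(V^\star)+2\|W\|_P)+17HSt^2$. Applying (7) to $U-V^\star$ and $V^\star-L$, we obtain, for an absolute constant $C\ge2$,

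$$b_h^k(x,a)\le C\big(\sigma_P(V^\star)\,t+\sqrt S\,\|W\|_P\,t+HSt^2\big).$$

This also holds at unvisited triples, where $b_h^k\le2H$.

**Moments.** Let $s_k^2$, $\omega_k^2$ and $u_k^2$ be the sums of $\sigma_P(V^\star)^2$, $\|W\|_P^2$ and $t^2$ along trajectory $k$. On $E_k$, the Cauchy–Schwarz inequality gives

$$R_k\le C\big(s_ku_k+\sqrt S\,\omega_ku_k+HSu_k^2\big).$$

Summing harmonic series gives $\|u\|_2\le\nu:=\ell\sqrt{HSA/K}$. We also have $u_k^2\le H\ell$ and $\omega_k^2\le H^3$.

To bound $s_k$, let $\sigma_i^2$ be the $i$th summand of $s_k^2$. For $i\ge h$ let $Y_i=H-V_i^\star(x_i)-\sum_{j=h}^{i-1}r_j\in[0,H]$. Given the past and $a_i$, the variable $Y_{i+1}$ has mean at least $Y_i$ and variance $\sigma_i^2$. Thus $\mathbb E[\sum_{i\ge h}\sigma_i^2\mid x_h,a_h]\le H^2$. Expanding the square gives $\mathbb Es_k^4\le2H^4$. By Hölder's inequality,

$$\|R\|_{4/3}\le C\big(2H+\sqrt S\,\|\omega\|_4\big)\nu+CHS(H\ell)^{1/4}\nu^{3/2}.\tag{8}$$

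Set $\delta=3CH\nu$, so that $\varepsilon=\delta$. Write "poly" for fixed polynomials in $H,S,\ell$. When $\nu\le1$, (8) and $\omega_k^2\le H^3$ give $\|R\|_{4/3}\le\mathrm{poly}\cdot\delta$. Lemma 6 then gives $\|U_h(x_h)-L_h(x_h)\|_1\le\mathrm{poly}\cdot\nu$ for every $h$.

Since $\omega_k^4\le H^4\sum_hPW$, it follows that $\|\omega\|_4\le\mathrm{poly}\cdot\nu^{1/4}$. Substituting this into (8) yields $\|R\|_{4/3}\le2CH\nu+\mathrm{poly}\cdot\nu^{5/4}$. This is at most $\delta$ once $K\ge(HSA)^c$ for a large enough absolute constant $c$. ∎

### B.2 Linear MDPs

We combine least-squares value iteration [17] with rare updates and monotone estimates, as in [16]. Let $G_h^k=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top$, where $\phi_h^i=\phi(x_h^i,a_h^i)$. Update in episode 1, and whenever some $\det G_h^k$ has more than doubled since the last update. There are at most $M=1+dH\log_2(1+K)$ updates, and neither algorithm changes its policy between them.

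At an update, let $G=G_h^k$ and $\hat\theta_V=G^{-1}\sum_{i<k}\phi_h^i\big(r_h^i+V(x_{h+1}^i)\big)$. The candidates are

$$\phi^\top\hat\theta_{U_{h+1}^k}+\kappa\|\phi\|_{G^{-1}}\qquad\text{and}\qquad\phi^\top\hat\theta_{L_{h+1}^k}-\kappa\|\phi\|_{G^{-1}}.$$

Every resulting state function is a fixed min–max expression in at most $2M$ functions $\phi^\top\theta\pm(\phi^\top\Sigma\phi)^{1/2}$, with $\|\theta\|\le2HK$ and $0\preceq\Sigma\preceq\kappa^2I$. These state functions therefore have a $1/K$-net of log-size $O(Md^2\ln(dHK\kappa))$.

For martingale differences with $|\zeta_i|\le H$, the self-normalized inequality [21] states that, with probability $1-p$, for all $k$,

$$\Big\|\sum_{i<k}\phi_h^i\zeta_i\Big\|_{(G_h^k)^{-1}}^2\le H^2\big(\ln\det G_h^k+2\ln(1/p)\big).$$

Apply it to $\zeta_i=V(x_{h+1}^i)-\mathbb P_hV(x_h^i,a_h^i)$ for every $h$ and every $V$ in the net. Approximation by the net adds at most 2 to the norm, and the ridge bias adds at most $2H\sqrt d$. Take $\kappa$ to be a large constant times $dH\sqrt{M\ln(dHK)}$. Then, with probability $1-1/K$, every backup satisfies

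$$|\phi^\top\hat\theta_V-r_h-\mathbb P_hV|\le\kappa\|\phi\|_{G^{-1}}.$$

Let $E_k$ be this event for the backups through episode $k$. On $E_k$, (6) holds. Between updates $G_h^k\preceq2G$, so $b_h^k\le2\sqrt2\,\kappa\|\phi\|_{(G_h^k)^{-1}}$. The elliptical potential bound $\sum_k\|\phi_h^k\|_{(G_h^k)^{-1}}^2\le2d\ln(1+K)$ of [21] now gives

$$\|R\|_{4/3}\le\|R\|_2\le\delta:=4H\kappa\sqrt{d\ln(1+K)/K}=\widetilde O\big(\sqrt{d^4H^5/K}\big).$$

The policy at a state is computed by replaying the at most $M$ updates there. ∎

### B.3 General function classes

We use nested versions of the confidence sets of [19]. Write $z_h^i=(x_h^i,a_h^i)$, and let

$$\mathcal L_h^k(f,f')=\sum_{i<k}\big(f(z_h^i)-r_h^i-f'(x_{h+1}^i)\big)^2.$$

Let $\kappa$ be a large constant times $H^2\ln(HK\mathcal N)$. Starting from $\mathcal C_0=\prod_h\mathcal F_h$, let $\mathcal C_k$ consist of those $(f_h)\in\mathcal C_{k-1}$ with

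$$\mathcal L_h^k(f_h,f_{h+1})\le\inf_{f\in\mathcal F_h}\mathcal L_h^k(f,f_{h+1})+\kappa\quad\text{for all }h.$$

If this set is empty, keep $\mathcal C_{k-1}$. Let $U_h^k$ and $L_h^k$ be the pointwise supremum and infimum of $f_h$ over $\mathcal C_k$.

**Concentration.** Fix $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. Put $\Delta_i=(f-\mathcal T_hf')(z_h^i)$ and $\zeta_i=r_h^i+f'(x_{h+1}^i)-\mathcal T_hf'(z_h^i)$. By Hoeffding's lemma, $\exp\big(H^{-2}\sum_i(2\Delta_i\zeta_i-\Delta_i^2/2)\big)$ is a supermartingale. Apply Ville's inequality and a union bound over the covers; passing to a cover changes the sums by $O(H)$. With probability $1-1/K$, for all $h,k,f,f'$,

$$\mathcal L_h^k(f,f')-\mathcal L_h^k(\mathcal T_hf',f')=\sum_{i<k}(\Delta_i^2-2\Delta_i\zeta_i)\ge\frac12\sum_{i<k}\Delta_i^2-\kappa.$$

Let $E_k$ be this event for indices up to $k$. On $E_k$ we have $Q^\star\in\mathcal C_k$. By completeness, every member of $\mathcal C_k$ also satisfies

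$$\sum_{i<k}(f_h-\mathcal T_hf_{h+1})^2(z_h^i)\le4\kappa.\tag{9}$$

Since $\mathcal T_h$ is monotone, $b_h^k\le\sup_{\mathcal C_k}|f_h-\mathcal T_hf_{h+1}|$.

**Counting large residuals.** We use the argument of [18]. Fix $h$ and $t\ge1/K$, and prepare $\lfloor4\kappa/t^2\rfloor+1$ empty lists. Whenever $E_k$ holds and $b_h^k(z_h^k)>t$, choose a member of $\mathcal C_k$ with $|f_h-\mathcal T_hf_{h+1}|(z_h^k)>t$. By (9), its squared residuals sum to at most $t^2$ on some list. Append $z_h^k$ to that list.

Each appended point is $t$-independent of its predecessors in the list, so there are at most $d(4\kappa/t^2+1)$ such episodes. Integrating over $t$,

$$\sum_k\mathbf 1_{E_k}b_h^k(z_h^k)^2\le1+\int_{1/K}^H2t\,d\Big(\frac{4\kappa}{t^2}+1\Big)\mathrm dt=O(d\kappa\ln(HK)).$$

Thus the estimator is $\delta$-accurate for every learner, with $\delta$ a constant times $H\sqrt{d\kappa\ln(HK)/K}$. ∎

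## C Proof of Theorem 4

We define a finite game, show that the adversary wins it, and then realize the game in an MDP. Set

$$D=H-2,\quad T=2\Big\lceil\frac B{A-1}\Big\rceil,\quad\theta=16^{-1/D},\quad\gamma=\frac{\theta^{2T}}4,$$

$$M=(ATH)^2,\quad C_0=2,\quad C_{h+1}=(B+1)C_h^M,\quad n=C_D.$$

Since $T\le2+4B/A$ and $D\ge H/3$, $\gamma$ satisfies the stated bound.

### C.1 A pointer game

**The graph.** There are $n$ *leaves*, which have height 0. An *arc* is a pair $(y,s)$ of a vertex $y$ and a length $s\in\{\theta^{2j}-\theta^{2i}:1\le j\le i\le T\}$. For $0\le h<D$, there is one vertex of height $h+1$ for every $A\times T$ array of arcs to vertices of height $h$. The rows of the array correspond to actions.

Let $S$ be the number of vertices plus three. The recursions give $\ln S\le(ABH)^{O(H)}$. Moreover $S\ge n^4$, $n\ge2(B+1)^D$ and $T+1\le(B+1)^2$, so

$$\max\{16,\ B+1,\ T^D,\ n(T+1)\}\le S.\tag{10}$$

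**Positions.** Each leaf $u$ has a level $z_u\in\{1,\theta^2,\theta^4,\dots,\theta^{2T},0\}$, initially 1. Every other vertex has a *pointer* to one of its rows. Define $\alpha(u)=z_u$ and $\beta(u)=2z_u$ on leaves, and

$$\alpha(y,s)=\alpha(y)-s,\qquad\beta(y,s)=\beta(y)-s$$

on arcs. For any other vertex $x$, let $\alpha(x)$ be the maximum of $\alpha$ over all its arcs, and let $\beta(x)$ be the maximum of $\beta$ over the row it points to. In the MDP, $\alpha$ will measure the reward that may be hidden below a state, and $\beta$ the information that the deployed policy gathers there.

A vertex or arc has *type* $(j,q)$, where $j\in[T]$ and $q\ge0$ is an integer, if

$$\alpha\ge\theta^{2j}\qquad\text{and}\qquad\beta\le2\theta^{2j+q}.$$

A vertex of height $D$ is *exposed* if it has a type $(j,q)$ with $q\ge D/2$. In that case $\alpha\ge\xi$ and $\beta\le\xi/2$ for $\xi=\theta^{2j}\ge4\gamma$.

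**Rules.** A *keeper* first sets all the pointers. In each subsequent move the adversary lowers the levels of one or more leaves, and the keeper responds by resetting pointers. Each pointer may change at most $B$ times. The adversary wins if some vertex is exposed after the initial setting or after a response. The keeper wins if all levels reach 0 without this happening.

**Lemma 7 (Shifting).** If $y$ has type $(j,q)$, $0\le i\le q$ and $j+i\le T$, then the arc $(y,\theta^{2j}-\theta^{2j+2i})$ has type $(j+i,q-i)$.

*Proof.* The bound on $\alpha$ is immediate. The bound on $\beta$ reduces to $2\theta^q(1-\theta^i)\le(1+\theta^i)(1-\theta^i)$, which holds because $\theta^q\le\theta^i\le1$. ∎

### C.2 The adversary wins

Fix a deterministic strategy of the keeper, so that a sequence $\sigma$ of adversary moves determines a position. A *condition* is a pair $(\sigma,I)$, where $I$ is a nonempty set of leaves untouched by $\sigma$.

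We say that $(\sigma,I)$ *yields* type $(j,q)$ at height $h$ if there are a condition $(\sigma',I')$ and a vertex $y$ of height $h$ such that:

1. $\sigma'$ extends $\sigma$ by moves within $I$, and $I'\subseteq I$ has size $|I|/C_h$;
2. all leaves below $y$ lie in $I\setminus I'$;
3. $y$ has type $(j,q)$ after $\sigma'$, and after every extension of $\sigma'$ by moves within $I'$.

The third property means that the keeper will not repair $y$ while the adversary works in $I'$.

**Lemma 8.** Let $0\le h\le D$, and let $(\sigma,I)$ be a condition with $|I|$ divisible by $C_h$. There are $q_1,\dots,q_T\in\{0,\dots,h\}$ with $\sum_jq_j\ge hT/2$ such that, for each $j$, $(\sigma,I)$ yields type $(j,q_j)$ at height $h$.

*Proof.* For $h=0$, lower one leaf of $I$ to $\theta^{2j}$, and let $I'$ be a half of $I$ that avoids it. Now assume the lemma for $h<D$, and let $C_{h+1}$ divide $|I|$.

**Step 1: assembling a vertex.** Starting from $(\sigma_0,I_0)=(\sigma,I)$, we apply the induction hypothesis repeatedly. Application $t$ produces a condition $(\sigma_t,I_t)$ and a vertex $y_t$ of height $h$ with a recorded type. By property 3, later applications preserve this type.

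Order the cells of an $A\times T$ array column by column, from column $T$ down to column 1. A *partial array* fills an initial segment of the cells with arcs to vertices $y_t$, using strictly increasing indices $t$. It also assigns each filled cell a score in $\{0,\dots,h\}$, subject to two requirements.

- An arc in column $j$ with score $q$ has type $(j,q)$, obtained from the recorded type of its vertex by Lemma 7.
- Cells in column $j$ share one score $q_j$, and $q_j\le q_{j+1}+1$ for $j<T$.

The *signature* of a partial array consists of its number of filled cells, its last score and its total score. We seek a full array with total score at least $AhT/2$.

Suppose that no such array can be formed from $y_1,\dots,y_t$, where $t<M$. The induction hypothesis at $(\sigma_t,I_t)$ gives scores $q_1',\dots,q_T'$. Define

$$\bar q_i=\max_{j\le i}\,(q_j'-i+j).$$

Then $q_i'\le\bar q_i\le h$ and $\bar q_i\le\bar q_{i+1}+1$. Give score $\bar q_i$ to every cell of column $i$, and consider the signatures of the initial segments of this assignment. The empty one is realized by a partial array, and the full one is not. Take the first that is not realized, and suppose its last cell is in column $i$.

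Choose $j\le i$ with $\bar q_i=q_j'-i+j$, and produce $y_{t+1}$ of type $(j,q_j')$. By Lemma 7, some arc to $y_{t+1}$ has type $(i,\bar q_i)$. Append this arc to a partial array realizing the preceding signature. The requirement on scores involves only consecutive cells, so the result is a partial array with a new signature.

There are at most $M$ possible nonempty signatures, and realizing $(AT,h,AhT)$ would be a success. So we succeed after some $t\le M$ applications. The full array is a vertex $x$ of height $h+1$. Its column scores $q_j$ satisfy $\sum_jq_j\ge hT/2$ and

$$2i+q_i\ge2j+q_j+1\qquad\text{for }i>j.\tag{11}$$

**Step 2: exhausting its pointer.** Choose disjoint sets $J_0,\dots,J_B\subseteq I_t$, each of size $|I|/C_{h+1}$, and call them *unused*. To *kill* an arc of $x$ is to lower all leaves below it to 0. A killed arc has $\beta\le0$.

Distinct arcs of $x$ have disjoint sets of leaves, so an arc keeps its $\alpha$ until it is killed. The columns were filled from $T$ down to 1. By property 3, killing arcs in columns up to $j$, or moving within the sets $J_i$, therefore preserves the types of all arcs in columns beyond $j$.

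Process the columns $j=1,\dots,T$ in order. While column $j$ has a live arc, let $a$ be the current pointer of $x$, and apply the first of the following rules that applies.

(i) If the arc in row $a$ and column $j$ is alive, kill it.

(ii) If some sequence of moves within the first unused set changes the pointer of $x$, play that sequence and mark the set used.

(iii) Declare column $j$ *won*, and kill its remaining arcs.

Rule (ii) is applied at most $B$ times in total, so an unused set always exists.

Consider the moment when column $j$ is started, and let $J$ be an unused set. Whatever the pointer is, (11) shows that $x$ has type $(j,q_j)$, and this remains true after any moves within $J$. Taking the play so far as $\sigma'$ and $J$ as $I'$, we see that $(\sigma,I)$ yields type $(j,q_j)$ at height $h+1$.

Next consider the moment when column $j$ is declared won, and let $J$ be the first unused set. No moves within $J$ change the pointer. Some arc of column $j$ is alive, so $\alpha(x)\ge\theta^{2j}$. In the row pointed to, all arcs in columns up to $j$ are dead, so (11) gives $\beta(x)\le2\theta^{2j+q_j+1}$. Hence $(\sigma,I)$ yields type $(j,q_j+1)$ at height $h+1$.

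If a column is not won, all its arcs were killed by rule (i). The pointer then changed at least $A-1$ times while that column was processed. So at most $B/(A-1)\le T/2$ columns are not won. Adding 1 to the score of each won column completes the induction. ∎

Apply Lemma 8 with $h=D$, the empty play and all $n$ leaves. Some $q_j$ is at least $D/2$, so every strategy of the keeper loses to some play. The game is finite and has perfect information. Therefore the adversary has a strategy that wins against *every* legal sequence of responses, and we fix one.

### C.3 From the game to an MDP

**Construction.** Let $N=\lfloor K/S^2\rfloor$. Since $K\ge S^{2/\gamma}$ and $\gamma\le1/4$, we have $N\ge K/S^3$ and $N^{3\gamma}\ge S^2$.

The states are the vertices and three absorbing states called *good*, *bad* and *neutral*. Rewards are paid only at step $H$, and equal $1$, $0$ and $1/2$ in these three states. A vertex of height $h$ is used at step $D+1-h$, and the policy's action there is its pointer. At other steps, vertices lead to the neutral state.

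Action $a$ at a vertex that is not a leaf draws an arc $(y,s)$ uniformly from row $a$. The next state is $y$ with probability $N^{-s/2}$, and neutral otherwise. In the *null MDP*, every leaf leads to the good and bad states with probability $1/2$ each, so all policies have value $1/2$.

Let $p^\pi(x,u)$ be the probability that $\pi$ reaches leaf $u$ from $x$, and let $p^\star(x,u)=\max_\pi p^\pi(x,u)$. Induction on the height gives $p^\pi(x,u)\le N^{\beta(x)/2-z_u}$. So if $x$ is exposed with parameter $\xi$, then

$$p^\pi(x,u)\le N^{\xi/4-z_u}\quad\text{for every leaf }u.\tag{12}$$

Since $\alpha(x)\ge\xi$, there is also a path from $x$ to some leaf $u$ of total length at most $z_u-\xi$. Fix one such leaf and call it the *witness*. It satisfies $z_u\ge\xi$ and $p^\star(x,u)\ge T^{-D}N^{-(z_u-\xi)/2}$. By (10) and (12), $p^\pi(x,u)/p^\star(x,u)\le SN^{-3\xi/4}\le1/2$. Hence

$$p^\star(x,u)-p^\pi(x,u)\ge\frac{N^{-(z_u-\xi)/2}}{2S}.\tag{13}$$

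**The adversary.** The levels are the adversary's private bookkeeping. An *attack* on an exposed vertex $x$ chooses $x$ as the initial state for $\lceil N^{1-\xi/4}\rceil$ episodes. It is aborted as soon as the learner deploys a policy in which some pointer has changed.

When no attack is in progress, the adversary inspects the deployed policy. As long as no vertex is exposed, it treats the current pointers as the keeper's response and makes the next move of its winning strategy. This uses no episodes. These responses are legal because $N_{\max}\le B$, so the procedure must stop at a position with an exposed vertex. The adversary then attacks that vertex.

At most $SB$ attacks are aborted, so there are at most $S^2$ attacks up to and including the first completed one. Each lasts at most $N$ episodes, so some attack is completed within $K$ episodes. Later initial states are arbitrary.

**Change of measure.** By (10), there are a leaf $u$ and a level $z>0$ such that the following event $F$ has probability at least $1/S$ in the null MDP: the first completed attack has witness $u$, with $z_u=z$. Define an *alternative MDP* by raising the probability of the good state after $u$ to $1/2+\eta$, where

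$$\eta=\frac{N^{-(1-z)/2}}{4S^2}.$$

We use the same adversary in both MDPs. Stop the interaction when an attack is completed or $z_u$ drops below $z$. The stopped history determines $F$. It contains at most $S^2$ attacks, and by (12) each contributes at most $2N^{1-z}$ expected visits to $u$.

The relative entropy from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\eta)$ is at most $4\eta^2$. By the chain rule, the relative entropy between the two laws of the stopped history is at most

$$8S^2N^{1-z}\eta^2=\frac1{2S^2}.$$

By Pinsker's inequality, $F$ has probability at least $1/(2S)$ in the alternative MDP.

In that MDP, $V_1^\pi(x)=1/2+\eta\,p^\pi(x,u)$. Counting only the completed attack on $F$, and using (13), we obtain

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{2S}\cdot N^{1-\xi/4}\cdot\frac{N^{-(1-z)/2}}{4S^2}\cdot\frac{N^{-(z-\xi)/2}}{2S}\bigg|_{\xi=4\gamma}=\frac{N^{1/2+\gamma}}{16S^4}\ge\frac{K^{1/2+\gamma}}{S^8}.$$

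Here we used that the product is increasing in $\xi$, and that every attack has $\xi\ge4\gamma$. ∎

### C.4 Proof of Corollary 5

(a) Apply Theorem 4 with $B=\lfloor AH\ln\ln K/(2c)\rfloor$. Then $\gamma\ln K\ge e^{-c}\sqrt{\ln K}$, while $\ln S$ is at most a polynomial in $\ln\ln K$. So for large $K$, $K^\gamma$ exceeds any fixed power of $HSA\ln K$. The theorem applies, and it contradicts the assumed regret bound unless $B(K)>B$.

(b) Theorem 4 gives the lower bound on $\gamma^\star$. For the upper bound, the classes $\mathcal F_h=[0,H-h+1]^{\mathcal S\times\mathcal A}$ are Bellman complete, with eluder dimension at most $SA$ and $\ln\mathcal N=O(SA\ln(HK))$. Use the estimator of Appendix B.3 in Theorem 1, with $\lambda=K^{3\gamma}$ and $\gamma=1/(e^{B/(4AH)}-1)$. By (2), $N_{\max}\le B$ for large $K$, and the regret is $\widetilde O_{H,S,A}(K^{1/2+\gamma})$. Finally, $\gamma\le e^{-B/(8AH)}$ when $B\ge8AH$. ∎
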